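\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{\bf A Note on the Exact Price of Sparsity\\ in Least-squares Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many non-zero entries are needed to solve $\min_x\|Ax-b\|_2$ to a given accuracy, as a function of the singular values of $A$ and the coordinates of $b$ in the left singular basis. The answer is given by Tikhonov regularization. If the Tikhonov solution has $d$ degrees of freedom, then fewer than $d+2$ columns match its objective value, and some matrix with the same singular values and left singular vectors requires at least $d-1$ columns. This holds for every spectrum and every right-hand side. The upper bound follows from volume sampling; the lower bound is new. We also show that Tikhonov regularization is the only spectral method that column selection can always match, and that a spectral method is always an average of sparse least-squares fits if and only if its filter is operator monotone.
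\end{abstract}

\section{Introduction}
Let $A\in\R^{m\times n}$ and $b\in\R^m$ be given, and let $x^*=A^\dagger b$ be the minimum-norm minimizer of $\|Ax-b\|_2$. When $A$ has small singular values, one usually prefers a regularized solution. The truncated SVD~\cite{Han} returns $x_k^*=A_k^\dagger b$, where $A_k$ is the best rank-$k$ approximation of $A$. Tikhonov regularization, or ridge regression, minimizes $\|Ax-b\|_2^2+\lambda\|x\|_2^2$. Both solutions are dense in general, and their errors can be read off the SVD.

A third option is to allow only $r$ non-zero entries. Boutsidis and Magdon-Ismail~\cite{BM} select $r=\lceil 9k/\eps^2\rceil$ columns without looking at $b$, and obtain $\hat x_r$ with
\begin{equation}\label{eq:BM}
\|A\hat x_r-b\|_2\le\|Ax_k^*-b\|_2+(1+\eps)\,\|b\|_2\,\frac{\|A-A_k\|_F}{\sigma_k(A)}.
\end{equation}
They ask whether a selection that depends on $b$ can give a bound in terms of the optimal error $\|Ax^*-b\|_2$.

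Behind this lies a more basic question. The errors of the two dense methods depend only on the singular values of $A$ and on the position of $b$ relative to the left singular vectors. What is the \emph{best possible} bound for sparse regression in terms of the same data? We answer this for every input, to within one column. It turns out that sparse regression should be measured against Tikhonov regularization rather than the truncated SVD.

\subsection{Preliminaries}
Let $\rho$ be the rank of $A$. Let $s_1\ge\dots\ge s_\rho>0$ be its \emph{squared} singular values, with left singular vectors $u_1,\dots,u_\rho$. Put $\beta_i=u_i\T b$ and $\Delta=\|Ax^*-b\|_2^2$. We assume $\beta\neq0$, since otherwise $x=0$ is optimal.

For a set $S$ of columns, $P_S$ is the orthogonal projection onto the span of the submatrix $A_S$. For a symmetric matrix $M$, we write $M_S$ for the principal submatrix on $S$. A vector is $r$-sparse if it has at most $r$ non-zero entries. The excess error of the best such vector, and its worst case, are
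\[
E_r(A,b)=\min_{x\ r\text{-sparse}}\|Ax-b\|_2^2-\Delta,
\qquad
W_r=\max_{Q\in\R^{n\times n},\ Q\T Q=I}E_r(AQ,b).
\]
The maximum is attained because $E_r(AQ,b)$ is upper semicontinuous in $Q$. The matrices $AQ$ are exactly the $m\times n$ matrices with the same singular values and left singular vectors as $A$. So $W_r$ is the best bound on $E_r$ that uses only $s$ and $\beta$.

The excess objective value and the degrees of freedom of Tikhonov regularization are
\[
T(\lambda)=\min_x\big\{\|Ax-b\|_2^2+\lambda\|x\|_2^2\big\}-\Delta=\sum_{i=1}^\rho\frac{\lambda\beta_i^2}{s_i+\lambda},
\qquad
d(\lambda)=\sum_{i=1}^\rho\frac{s_i}{s_i+\lambda}.
\]
As $\lambda$ runs over $[0,\infty]$, $T$ increases strictly from $0$ to $\|\beta\|_2^2$, and $d$ decreases strictly from $\rho$ to $0$. For $0\le t\le\rho$, define $\lambda_t$ by $d(\lambda_t)=t$, and put $T_t=T(\lambda_t)$.

Finally, $e_j$ denotes the $j$th elementary symmetric polynomial, with $e_0=1$ and $e_{-1}=0$. For a symmetric matrix $M$, $e_j(M)=\sum_{|S|=j}\det M_S$ is $e_j$ of its eigenvalues. Writing $s_{-i}$ for $s$ with its $i$th entry removed, put
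\[
F_r=\sum_{i=1}^\rho\beta_i^2\,\frac{e_r(s_{-i})}{e_r(s)}\qquad(1\le r\le\rho).
\]
This is the expected excess error of volume sampling~\cite{BBC}, which draws a set $S$ of $r$ columns with probability proportional to $\det(A_S\T A_S)$.

\section{Results}
Our main theorem says that, in the worst case, $r$ columns are worth $r\pm1$ degrees of freedom of ridge regression.

\begin{theorem}\label{thm:main}
For every $A$, $b$ and $1\le r<\rho$,
\[
\max\big\{\,T_{r+1},\ F_{r+1},\ \tfrac15F_r\,\big\}\ \le\ W_r\ \le\ F_r\ \le\ T_{r-1}.
\]
Algorithm 1 is deterministic, runs in time $O(mn^2+rn^3)$, and returns an $r$-sparse $\hat x_r$ with $\|A\hat x_r-b\|_2^2\le\Delta+F_r$.
\end{theorem}

The three lower bounds are the contribution. They show that no bound in terms of $s$ and $\beta$ improves on $F_r$ by more than one column, or by more than a factor of five. This is so at \emph{every} $s$ and $\beta$, and whatever the running time allowed.

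To compare with \eqref{eq:BM}, let $0\le k\le r$. Every monomial of $e_{r+1}(s)$ has at least $r+1-k$ indices above $k$, so $(r+1-k)e_{r+1}(s)\le e_r(s)\sum_{i>k}s_i$. Also $s_ie_r(s_{-i})\le e_{r+1}(s)$. Hence
\begin{equation}\label{eq:tail}
\|A\hat x_r-b\|_2^2\le\|Ax^*-b\|_2^2+\frac{\|A-A_k\|_F^2}{r-k+1}\,\|x^*\|_2^2 .
\end{equation}
This is a bound of the kind requested in~\cite{BM}. The next corollary gives the optimal one, and also settles the original comparison with the truncated SVD.

\begin{corollary}\label{cor:sparsity}
For $0<\lambda<\infty$, the least $r$ with $W_r\le T(\lambda)$ satisfies
\[
d(\lambda)-1\ \le\ r\ <\ d(\lambda)+2 .
\]
The same inequalities hold for the least $r$ in each of the following problems.
\begin{enumerate}
\item[(a)] For every orthogonal $Q$, some $r$-sparse $x$ has $\|AQx-b\|_2^2\le(1+\eps)\|Ax^*-b\|_2^2$. Here $0<\eps\Delta<\|\beta\|_2^2$, and $\lambda$ solves $T(\lambda)=\eps\Delta$.
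\item[(b)] For every orthogonal $Q$ and every $b$, some $r$-sparse $x$ has $\|AQx-b\|_2\le\|Ax_k^*-b\|_2+\eps\|b\|_2$. Here $1\le k<\rho$, $0<\eps<1$, and $\lambda=\eps^2s_k/(1-\eps^2)$.
\end{enumerate}
\end{corollary}

Because only one column is lost, we also get sharp constants. Let $W_r^{\rm ball}$ be the supremum of $W_r$ over all $b=Ax$ with $\|x\|_2\le1$.

\begin{corollary}\label{cor:const}
With $h(\lambda)=(1/\lambda+1/s_1)^{-1}$, we have $h(\lambda_{r+1})\le W_r^{\rm ball}\le h(\lambda_{r-1})$ for $1\le r<\rho$. If $s_i=i^{-\alpha}$ for a fixed $\alpha>1$, and $\rho$ is large enough in terms of $r$, then
\[
W_r^{\rm ball}=\big(1+O(1/r)\big)\left(\frac{\pi/\alpha}{\sin(\pi/\alpha)}\right)^{\alpha}r^{-\alpha}.
\]
\end{corollary}

The rank-$r$ truncated SVD has worst-case error $s_{r+1}\sim r^{-\alpha}$ on the same ball. For $\alpha=2$, say, sparsity therefore costs exactly a factor $\pi^2/4$ as $r\to\infty$.

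We next ask whether another regularizer could play the role of Tikhonov's. A \emph{filter} is any function $f:(0,\infty)\to[0,1]$. It defines the fit $H_fb$, where $H_f=\sum_if(s_i)u_iu_i\T$. This fit has $\tr H_f$ degrees of freedom. It minimizes a quadratically penalized least-squares objective whose optimal value is $b\T(I-H_f)b$. The truncated SVD has a step function as its filter. Recall that $f$ is \emph{operator monotone} if $0\prec X\preceq Y$ implies $f(X)\preceq f(Y)$ for matrices of every size.

\begin{theorem}\label{thm:filters}
Let $f$ be a filter.
\begin{enumerate}
\item[(a)] There is a constant $C$ such that $\Delta+E_r(A,b)\le b\T(I-H_f)b$ for all $A$, $b$ and $r\ge\tr H_f+C$, if and only if $f(t)=t/(t+\lambda)$ for some $\lambda\in[0,\infty]$.
\item[(b)] The following are equivalent.
\begin{enumerate}
\item[(i)] For every $A$, the matrix $H_f$ is a convex combination of the projections $P_S$.
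\item[(ii)] For every $A$, every matrix $B$ with $m$ rows, and every $\tau\ge0$,
\[
\min_S\big\{\|B-P_SB\|_F^2+\tau|S|\big\}\le\tr\big(B\T(I-H_f)B\big)+\tau\tr H_f .
\]
\item[(iii)] $f$ is operator monotone.
\end{enumerate}
\end{enumerate}
\end{theorem}

In particular, column selection cannot in general reproduce the truncated SVD, even on average.

The lower bounds in Theorem~\ref{thm:main} rest on an inverse eigenvalue result. Call a symmetric matrix $N$ \emph{$r$-locally PSD} if $z\T Nz\ge0$ for every $r$-sparse $z$.

\begin{lemma}\label{lem:struct}
Let $1\le r<n$, let $\mu_1\ge\dots\ge\mu_{n-1}\ge0$ with $\mu_r>0$, and let $\lambda>0$. Suppose that
\[
\text{(a)}\quad\sum_i\frac{\mu_i}{\mu_i+\lambda}\ge r
\qquad\text{or}\qquad
\text{(b)}\quad\lambda=\frac{e_r(\mu)}{5\,e_{r-1}(\mu)} .
\]
Then, for any $\mu_i'\ge\mu_i$, some $r$-locally PSD matrix has eigenvalues $\mu_1',\dots,\mu_{n-1}',-\lambda$.
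\end{lemma}

Every $r$-locally PSD matrix with eigenvalues $\mu,-\lambda$ has $e_r(\mu)-\lambda e_{r-1}(\mu)\ge0$, because this is the sum of its principal minors of order $r$. The lemma is a near converse.

\subsection{Algorithm Description}
Write $K=A\T A$ and $c=A\T b$. For $\gamma>0$, the matrix $M=K-cc\T/\gamma=A\T(I-bb\T/\gamma)A$ satisfies
\begin{equation}\label{eq:det}
\det M_S=\det K_S\cdot\big(1-\|P_Sb\|_2^2/\gamma\big).
\end{equation}
Both sides vanish if the columns in $S$ are dependent, and otherwise this is the matrix determinant lemma. Algorithm 1 searches for independent columns with $\det M_S\le0$. It uses conditional expectations, in the manner of~\cite{DR}.

\begin{framed}
\noindent{\bf Algorithm 1:} {\sf SparseRegression}$(A,b,r)$
\begin{enumerate}
\item Set $\gamma=\|\beta\|_2^2-F_r$, $M=K-cc\T/\gamma$ and $S=\emptyset$.
\item While $\|P_Sb\|_2^2<\gamma$: let $N$ be the Schur complement of $M_S$ in $M$, and let $j=r-|S|$. Among the columns $i$ outside the span of $A_S$, add to $S$ one that maximizes $e_j(N_{-i})$. Here $N_{-i}$ is $N$ without row and column $i$.
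\item Return $\hat x_r$, equal to $A_S^\dagger b$ on $S$ and zero elsewhere.
\end{enumerate}
\end{framed}

Let $N$ have eigenvalues $\nu_l$ and orthonormal eigenvectors $q_l$. The diagonal of the adjugate of $I+tN$ gives $e_j(N_{-i})=\sum_l(q_l)_i^2\,e_j(\nu_{-l})$. So an iteration takes $O(n^3)$ operations, where an eigendecomposition is charged cubic cost as usual.

The hard instances are explicit too. When $d(\lambda)\ge r+1$, Algorithm 2 returns $Q$ with $E_r(AQ,b)\ge T(\lambda)$, as the proofs below show.

\begin{framed}
\noindent{\bf Algorithm 2:} {\sf HardRotation}$(A,b,\lambda)$
\begin{enumerate}
\item Diagonalize $K-cc\T/(\|\beta\|_2^2-T(\lambda))=X\diag(\mu_1,\dots,\mu_{n-1},-\lambda)X\T$, with decreasing eigenvalues.
\item Set $D=\diag(\mu_1,\dots,\mu_{n-1},0)$, $w_i=\sqrt{D_{ii}}$ and $t=\sum_i\mu_i/(\mu_i+\lambda)$.
\item Diagonalize $D-ww\T/t=Y\Lambda Y\T$, with decreasing eigenvalues. Return $Q=XY\T$.
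\end{enumerate}
\end{framed}

To pass between $F_r$ and $T_r$ we use a form of Darroch's theorem on the mean and the mode of a sum of Bernoulli variables.

\begin{lemma}[\cite{Dar}]\label{lem:dar}
Let $\mu\ge0$ have at least $j\ge1$ positive entries, and let $\theta=e_j(\mu)/e_{j-1}(\mu)$. Then $j-1\le\sum_i\mu_i/(\mu_i+\theta)\le j$.
\end{lemma}

Here is a short proof. Expand $e_l(\mu)=e_l(\mu_{-i})+\mu_ie_{l-1}(\mu_{-i})$. Newton's inequality $e_{j-2}e_j\le e_{j-1}^2$ for $\mu_{-i}$ then gives
\[
\frac{\mu_ie_{j-2}(\mu_{-i})}{e_{j-1}(\mu)}\le\frac{\mu_i}{\mu_i+\theta}\le\frac{\mu_ie_{j-1}(\mu_{-i})}{e_j(\mu)}.
\]
Sum over $i$, using $\sum_i\mu_ie_{l-1}(\mu_{-i})=l\,e_l(\mu)$.

\subsection{Proofs}
\paragraph{Proof of Theorem~\ref{thm:main}}
For $0<\lambda<\infty$, put
\[
\gamma_\lambda=c\T(K+\lambda I)^{-1}c=\|\beta\|_2^2-T(\lambda)>0,
\qquad
M_\lambda=K-cc\T/\gamma_\lambda .
\]

\emph{Reduction to a spectral problem.} We have $E_r(A,b)=\|\beta\|_2^2-\max_{|S|=r}\|P_Sb\|_2^2$. Moreover, $\|P_Sb\|_2^2\le\gamma_\lambda$ if and only if $(c\T z)^2\le\gamma_\lambda\,z\T Kz$ for all $z$ supported on $S$. Hence $E_r(A,b)\ge T(\lambda)$ if and only if $M_\lambda$ is $r$-locally PSD. Replacing $A$ by $AQ$ replaces $M_\lambda$ by $Q\T M_\lambda Q$. Therefore
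\begin{equation}\label{eq:equiv}
W_r\ge T(\lambda)\iff\text{some $r$-locally PSD matrix has the spectrum of }M_\lambda .
\end{equation}

\emph{The spectrum of $M_\lambda$.} The Tikhonov solution $(K+\lambda I)^{-1}c$ lies in the kernel of $M_\lambda+\lambda I$, so $-\lambda$ is an eigenvalue. Since $M_\lambda$ is a negative rank-one perturbation of $K$, its other eigenvalues $\mu_1\ge\dots\ge\mu_{n-1}$ satisfy $s_{i+1}\le\mu_i\le s_i$, where $s_i=0$ for $i>\rho$. Thus $\mu_i>0$ for $i<\rho$, and
\begin{equation}\label{eq:inter}
d(\lambda)-1\ \le\ \tilde d(\lambda):=\sum_i\frac{\mu_i}{\mu_i+\lambda}\ \le\ d(\lambda).
\end{equation}
When $\lambda$ decreases, $\gamma_\lambda$ increases, so no $\mu_i$ decreases. Next,
\[
\det(I+tM_\lambda)=\prod_i(1+ts_i)\cdot\Big(1-\frac1{\gamma_\lambda}\sum_i\frac{ts_i\beta_i^2}{1+ts_i}\Big).
\]
Compare the coefficients of $t^j$, using $s_ie_{j-1}(s_{-i})=e_j(s)-e_j(s_{-i})$. This gives
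\begin{equation}\label{eq:ej}
e_j(\mu)-\lambda e_{j-1}(\mu)=e_j(M_\lambda)=e_j(s)\,\frac{F_j-T(\lambda)}{\gamma_\lambda}.
\end{equation}
For $1\le j<\rho$ we have $0<F_j<\|\beta\|_2^2$, so $F_j=T(\theta_j)$ for a unique $\theta_j\in(0,\infty)$. At $\lambda=\theta_j$, equation \eqref{eq:ej} and Lemma~\ref{lem:dar} give
\begin{equation}\label{eq:theta}
e_j(M_{\theta_j})=0,\qquad\theta_j=\frac{e_j(\mu)}{e_{j-1}(\mu)},\qquad\tilde d(\theta_j)\ge j-1 .
\end{equation}

\emph{Lower bounds.} If $r+1=\rho$, then $T_{r+1}=F_{r+1}=0$. Otherwise, $\tilde d(\lambda_{r+1})\ge r$ by \eqref{eq:inter}, and $\tilde d(\theta_{r+1})\ge r$ by \eqref{eq:theta}. Lemma~\ref{lem:struct}(a) and \eqref{eq:equiv} give $W_r\ge T_{r+1}$ and $W_r\ge F_{r+1}$.

For the third bound, let $\lambda=\theta_r/5$. Let $\mu$ and $\mu'$ be the $n-1$ largest eigenvalues of $M_{\theta_r}$ and of $M_\lambda$, so that $\mu_i'\ge\mu_i$. By \eqref{eq:theta}, Lemma~\ref{lem:struct}(b) applies. Hence $W_r\ge T(\theta_r/5)\ge T(\theta_r)/5=F_r/5$.

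\emph{Upper bounds.} By \eqref{eq:inter} and \eqref{eq:theta}, $d(\theta_r)\ge r-1$. So $\theta_r\le\lambda_{r-1}$, and $F_r\le T_{r-1}$. Since $F_r$ is the same for all matrices $AQ$, it remains to analyze Algorithm 1. Its matrix is $M=M_{\theta_r}$. Define
\[
\Psi(S)=\sum_{R\supseteq S,\ |R|=r}\det M_R .
\]
We claim that throughout the loop the columns in $S$ are independent, $|S|\le r$, and $\Psi(S)\le0$. This holds initially, since $\Psi(\emptyset)=e_r(M)=0$.

If the loop continues, then $\det M_S>0$ by \eqref{eq:det}. This forces $|S|<r$, as otherwise $\Psi(S)=\det M_S>0$. Now
\[
\sum_{i\notin S}\Psi(S\cup\{i\})=(r-|S|)\,\Psi(S)\le0 .
\]
The term for $i$ vanishes when column $i$ lies in the span of $A_S$. Since $|S|<\rho$, there are columns outside this span, and so one of them has $\Psi(S\cup\{i\})\le0$. By Schur's determinant formula,
\[
\Psi(S\cup\{i\})=\det M_S\cdot\big(e_j(N)-e_j(N_{-i})\big),
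\]
so the algorithm picks such a column. This proves the claim. The loop therefore stops after at most $r$ steps, with $\|P_Sb\|_2^2\ge\|\beta\|_2^2-F_r$. \qed

\paragraph{Proof of Lemma~\ref{lem:struct}}
Raising eigenvalues while keeping the eigenvectors adds a positive semidefinite matrix, and so preserves the $r$-locally PSD property. It thus suffices to find an $r$-locally PSD matrix whose smallest eigenvalue is $-\lambda$ and whose $i$th largest eigenvalue is at most $\mu_i$ for all $i<n$.

Assume (a). Take $D$, $w$ and $t\ge r$ as in Algorithm 2, and let $N=D-ww\T/t$. If $z$ is $r$-sparse, the Cauchy--Schwarz inequality gives $(w\T z)^2\le r\,z\T Dz$, so $z\T Nz\ge0$. Since $w\T(D+\lambda I)^{-1}w=t$, we have
\[
(N+\lambda I)(D+\lambda I)^{-1}w=w-w=0 .
\]
So $-\lambda$ is an eigenvalue of $N$. It is the only negative one, because $N$ is a rank-one perturbation of $D\succeq0$. Finally $N\preceq D$, so the $i$th largest eigenvalue of $N$ is at most $\mu_i$.

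Now assume that (b) holds and (a) fails. We first show that
\begin{equation}\label{eq:harm}
\sum_{i\le r}\frac{\lambda}{\mu_i}\le1 .
\end{equation}
Let $J$ be a random set that contains each $i$ independently with probability $p_i=\mu_i/(\mu_i+\lambda)$. Put $X=|J|$ and $\pi_j=\Pr[X=j]$. Then $\pi_j$ is proportional to $e_j(\mu)\lambda^{-j}$, so $\pi_{r-1}=\pi_r/5$. By Newton's inequalities, $\pi_{r-j}\le5^{-j}\pi_r$ for all $j\ge1$. Hence
\[
\Pr[X<r]\le\tfrac14\pi_r,\qquad\mathbb E(r-X)_+\le\tfrac5{16}\pi_r .
\]
Since (a) fails, $\mathbb EX<r$, and so $\Pr[X>r]\le\mathbb E(X-r)_+\le\frac5{16}\pi_r$. Adding the probabilities gives $\pi_r\ge\frac{16}{25}$. Consequently
\[
\prod_i|1-2p_i|=\big|\mathbb E(-1)^X\big|\ge2\pi_r-1\ge\tfrac7{25}.
\]
The set $J_0=\{i:p_i>1/2\}$ therefore has
\[
\Pr[J=J_0]=\prod_i\frac{1+|1-2p_i|}{2}\ge\prod_i|1-2p_i|^{1/2}\ge\frac{\sqrt7}{5}>\frac12 .
\]
As $\pi_r>1/2$ too, $|J_0|=r$, which means $J_0=\{1,\dots,r\}$. Deleting $i$ from $J_0$ multiplies its probability by $\lambda/\mu_i$. So $\frac15\ge\pi_{r-1}\ge\frac12\sum_{i\le r}\lambda/\mu_i$, and \eqref{eq:harm} follows.

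By \eqref{eq:harm}, the matrix $\diag(1/\mu_1,\dots,1/\mu_r,-1/\lambda)$ has non-positive trace. Every symmetric matrix is orthogonally similar to one with constant diagonal. So there is a symmetric $N$ of order $r+1$, with eigenvalues $\mu_1,\dots,\mu_r,-\lambda$, whose inverse has a non-positive diagonal. Then $\det N_{-i}=\det N\cdot(N^{-1})_{ii}\ge0$ for every $i$. By interlacing, $N_{-i}$ has at least $r-1$ positive eigenvalues, so it is positive semidefinite. The matrix $N\oplus\diag(\mu_{r+1},\dots,\mu_{n-1})$ is as required. \qed

\paragraph{Proof of Corollaries~\ref{cor:sparsity} and~\ref{cor:const}}
Let $r=\lceil d(\lambda)\rceil+1$. Either $r\ge\rho$ and $W_r=0$, or $W_r\le T_{r-1}\le T(\lambda)$. If instead $1\le r<d(\lambda)-1$, then $W_r\ge T_{r+1}>T(\lambda)$. Also $W_0=\|\beta\|_2^2>T(\lambda)$. This proves the first claim of Corollary~\ref{cor:sparsity}, and (a) is a special case.

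For (b), apply the upper bound to $b_k=\sum_{i\le k}\beta_iu_i$ in place of $b$. For this vector $\Delta=0$ and $T(\lambda)\le\eps^2\|b\|_2^2$. Since $\|b-b_k\|_2=\|Ax_k^*-b\|_2$, the triangle inequality gives the guarantee. For the lower bound take $b=u_k$, which has $Ax_k^*=b$ and $T(\lambda)=\eps^2$.

For Corollary~\ref{cor:const}, the vectors $b=Ax$ with $\|x\|_2\le1$ are those in the range of $A$ with $\sum_i\beta_i^2/s_i\le1$. The maximum of $T(\lambda)$ over them is $h(\lambda)$, attained at $b=\sqrt{s_1}\,u_1$. Theorem~\ref{thm:main} gives the first claim. For the second, put
\[
\kappa=\int_0^\infty\frac{du}{1+u^\alpha}=\frac{\pi/\alpha}{\sin(\pi/\alpha)} .
\]
As $\rho\to\infty$, $d(\lambda)$ tends to $\sum_{i\ge1}(1+\lambda i^\alpha)^{-1}$, which lies between $\kappa\lambda^{-1/\alpha}-1$ and $\kappa\lambda^{-1/\alpha}$. So the limit of $\lambda_t$ lies between $(\kappa/(t+1))^\alpha$ and $(\kappa/t)^\alpha$. Finally, $h(\lambda)=\lambda/(1+\lambda)$. \qed

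\paragraph{Proof of Theorem~\ref{thm:filters}}
(a) Tikhonov filters have the property with $C=2$, by Corollary~\ref{cor:sparsity}; the cases $\lambda=0,\infty$ are trivial. Conversely, write $f(t)=t/(t+\ell(t))$ with $\ell(t)\in[0,\infty]$, and suppose $\ell(t)<\lambda<\ell(t')$ for some $t,t',\lambda$. Let $A$ have the squared singular value $t$ once and $t'$ with multiplicity $L$. Let $b$ be a unit left singular vector for $t$. Then $d(\lambda)-\tr H_f\to\infty$ as $L\to\infty$. So, for large $L$, there is an integer $r\ge0$ with $\tr H_f+C\le r<d(\lambda)-1$. By Corollary~\ref{cor:sparsity},
\[
W_r>T(\lambda)=\frac{\lambda}{t+\lambda}>1-f(t)=b\T(I-H_f)b .
\]
Since $H_f$ is the same for all matrices $AQ$, the property fails for one of them. Thus $\ell$ must be constant.

(b) We use three standard facts about functions on $(0,\infty)$; see~\cite[Ch.~V]{Bha} and~\cite{AH}. Write $g[x,y]=(g(x)-g(y))/(x-y)$ and $g[x,x]=g'(x)$.
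\begin{itemize}
\item[(L1)] A $C^1$ function $g$ is operator monotone if and only if all its Loewner matrices $(g[y_p,y_q])_{p,q}$ are positive semidefinite.
\item[(L2)] If $\phi\ge0$ and $-\phi$ is operator monotone, then $\phi(t)=a+\int_{[0,\infty)}(t+\lambda)^{-1}d\omega(\lambda)$ for some $a\ge0$ and some positive measure $\omega$.
\item[(L3)] A filter is operator monotone if and only if it equals $\int t/(t+\lambda)\,d\omega(\lambda)$ for a probability measure $\omega$ on $[0,\infty]$.
\end{itemize}

\emph{(i)$\iff$(ii).} The minimum in (ii) is attained at independent columns, for which $|S|=\tr P_S$. So (ii) says that $\max_S\tr(YP_S)\ge\tr(YH_f)$ for all $Y=BB\T-\tau I$. Every symmetric matrix has this form. The equivalence follows from the separating hyperplane theorem.

\emph{(iii)$\Rightarrow$(i).} By (L3), it suffices to treat $f(t)=t/(t+\lambda)$. For $\lambda=0$ or $\infty$, $H_f$ is itself some $P_S$. Otherwise, draw $S$ with probability proportional to $\lambda^{-|S|}\det K_S$. For any $b$ with $A\T b\ne0$,
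\[
\sum_S\lambda^{-|S|}\det(M_\lambda)_S=\det(I+M_\lambda/\lambda)=0 .
\]
By \eqref{eq:det}, this says $\mathbb E\|P_Sb\|_2^2=\gamma_\lambda=b\T H_fb$. Both sides vanish if $A\T b=0$. Hence $\mathbb EP_S=H_f$.

\emph{(i)$\Rightarrow$(iii).} Put $\phi(t)=f(t)/t$. Fix distinct positive $t_1,\dots,t_n$, and a skew-symmetric matrix $Z$ whose off-diagonal entries are all non-zero. Let $K=e^{\delta Z}\diag(t_1,\dots,t_n)e^{-\delta Z}$ and $A=K^{1/2}$. Then $H_f=A\phi(K)A$ and $P_S=A[K_S^{-1}]A$, where the brackets mean padding with zeros. So (i) gives a random set $S$, whose law depends on $\delta$, with $\phi(K)=\mathbb E[K_S^{-1}]$. For $i\ne j$, as $\delta\to0$,
\begin{align*}
\phi(K)_{ij}&=\delta Z_{ij}\big(\phi(t_j)-\phi(t_i)\big)+O(\delta^2),\\
[K_S^{-1}]_{ij}&=-\delta Z_{ij}\,\frac{t_j-t_i}{t_it_j}\,\mathbf 1\{i,j\in S\}+O(\delta^2).
\end{align*}
The eigenvalues of $K$ are fixed, so this needs no smoothness of $\phi$. Passing to a subsequence along which the law of $S$ converges, we obtain a random set with
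\begin{equation}\label{eq:pair}
\Pr[i,j\in S]=-t_it_j\,\phi[t_i,t_j]\qquad(i\ne j).
\end{equation}
In particular, $\phi$ is locally Lipschitz, and so differentiable almost everywhere.

Take finitely many distinct points $y_p$ at which $\phi$ is differentiable. Apply \eqref{eq:pair} to the points $y_p+l\eta$, for $l=1,\dots,L$ and small $\eta>0$. Let $Y_p$ be the fraction of the $L$ points near $y_p$ that belong to $S$. The matrix $(\mathbb EY_pY_q)_{p,q}$ is positive semidefinite. Let $\eta\to0$, and then $L\to\infty$. The terms with $i=j$ contribute at most $1/L$, so this matrix tends to $(-y_py_q\,\phi[y_p,y_q])_{p,q}$. Thus the Loewner matrices of $-\phi$ at points of differentiability are positive semidefinite.

The function $\phi_\eta(t)=\eta^{-1}\int_0^\eta\phi(t+u)\,du$ is $C^1$, and its Loewner matrices are averages of such matrices for $\phi$. By (L1), $-\phi_\eta$ is operator monotone, and so is its pointwise limit $-\phi$. Now (L2) gives $f(t)=at+\int t/(t+\lambda)\,d\omega(\lambda)$, which is operator monotone. \qed

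\section{Related work}
Bounds that compare a sparse solution with the truncated SVD were obtained from rank-revealing QR factorizations by Chan and Hansen~\cite{CH}, and from spectral sparsification in~\cite{BM}. Both select the columns independently of $b$.

The upper bounds in Theorem~\ref{thm:main} assemble known ideas. Volume sampling is due to Deshpande, Rademacher, Vempala and Wang~\cite{DRVW}, and was derandomized in~\cite{DR}. The estimate for $e_{r+1}/e_r$ behind \eqref{eq:tail} is that of Guruswami and Sinop~\cite{GS}. The formula for $F_r$ appears in the work of Belhadji, Bardenet and Chainais~\cite{BBC}. The identity $\mathbb EP_S=H_f$ for the Tikhonov filter is known from~\cite{MDK,DKM}, and random sketches behave similarly~\cite{DLLM}. The lower bounds in~\cite{DRVW,GS,DKM} concern column subset selection for specially chosen spectra. We know of no earlier result showing that the \emph{best} subset can be as bad as a volume-sampled one for every spectrum and right-hand side. The necessity statements in Theorem~\ref{thm:filters} also appear to be new.

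Blekherman, Dey, Shu and Sun~\cite{BDSS} observed that the spectrum of an $r$-locally PSD matrix satisfies $e_1,\dots,e_r\ge0$. They proved the converse for $r=n-1$, which is the last step in our proof of Lemma~\ref{lem:struct}. The matrices $D-ww\T/r$ also occur in their work as extremal examples. The converse is false in general~\cite{Koz}. Lemmas~\ref{lem:struct} and~\ref{lem:dar} show that, for spectra with one negative eigenvalue, it holds after replacing $r$ by $r+1$ in the hypothesis.

\paragraph{Sparse Approximation and Quadrature Literature}
Computing $E_r(A,b)$ is NP-hard~\cite{Nat}. Guarantees relative to the best sparse solution typically involve restricted condition numbers; see~\cite{LMW} for a recent barrier. Our lower bounds need no complexity assumption.

The quantity $E_r(A,Ax)$ is also the squared worst-case error of the best $r$-node quadrature rule for the functional $g\mapsto\sum_ix_ig(i)$ in the reproducing kernel Hilbert space with kernel $A\T A$. Bach~\cite{Bach} related quadrature to the degrees of freedom $d(\lambda)$. For given eigenvalues, the worst-case rates of integration and of recovery from samples are studied in~\cite{HKNV,DKU}, up to constant factors in the error and in the number of nodes. For integration, Corollary~\ref{cor:const} gives the sharp constant and shows that volume sampling attains it.

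\section{Numerical illustration}
Take $n=1000$ and $k=20$, with $s_1=\dots=s_{20}=100$ and the other $980$ values equal to $1$. We ask how many columns guarantee the residual of the truncated SVD up to an additive $\eps\|b\|_2$. Here $\|A-A_k\|_F/\sigma_k=\sqrt{9.8}>1$, so \eqref{eq:BM} gives no information. The table evaluates Corollary~\ref{cor:sparsity}(b), with $d(\lambda)=2000/(100+\lambda)+980/(1+\lambda)$. Its last row applies \eqref{eq:tail} to $b_k$.

\begin{center}
\begin{tabular}{l|cccc}
$\eps^2$ & $0.5$ & $0.2$ & $0.1$ & $0.01$\\ \hline
$d(\lambda)$ & $19.70$ & $53.69$ & $98.92$ & $507.34$\\
worst-case number of columns & 19--21 & 53--55 & 98--100 & 507--509\\
number given by \eqref{eq:tail} & 39 & 68 & 117 & 999
\end{tabular}
\end{center}

Even the improved Frobenius-norm bound \eqref{eq:tail} can ask for about twice as many columns as are needed.

\section{Concluding Remarks}
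Theorem~\ref{thm:main} also covers sparse regression with a penalty $\tau\|x\|_2^2$. Apply it to $A$ stacked on $\sqrt\tau I$ and to $b$ padded with zeros, and note that $\|Qx\|_2=\|x\|_2$. The hard instances do not depend on unequal column norms, if more columns are allowed. Replacing a column $a$ by $L$ copies of $a/\sqrt L$ changes neither $s$, $\beta$ nor $E_r$, and in this way the non-zero norms can be made as nearly equal as desired.

Two questions remain. First, $F_{r+1}\le W_r\le F_r$ confines the worst-case sparsity for a given error to two consecutive integers, and we do not determine which one occurs. Second, for a matrix $B$ of right-hand sides sharing one support, the upper bound extends by linearity, but the reduction \eqref{eq:equiv} does not. What is the worst-case error for prescribed $AA\T$ and $B$?

\begin{thebibliography}{99}\small
\bibitem{AH} T. Ando and F. Hiai. Operator log-convex functions and operator means. \emph{Math. Ann.} 350, 2011.
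\bibitem{Bach} F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. \emph{J. Mach. Learn. Res.} 18, 2017.
\bibitem{BBC} A. Belhadji, R. Bardenet and P. Chainais. Kernel interpolation with continuous volume sampling. \emph{ICML}, 2020.
\bibitem{Bha} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BDSS} G. Blekherman, S. S. Dey, K. Shu and S. Sun. Hyperbolic relaxation of $k$-locally positive semidefinite matrices. \emph{SIAM J. Optim.} 32, 2022.
\bibitem{BM} C. Boutsidis and M. Magdon-Ismail. A note on sparse least-squares regression. \emph{Inform. Process. Lett.} 114, 2014. arXiv:1312.7499.
\bibitem{CH} T. F. Chan and P. C. Hansen. Some applications of the rank revealing QR factorization. \emph{SIAM J. Sci. Stat. Comput.} 13, 1992.
\bibitem{Dar} J. N. Darroch. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.} 35, 1964.
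\bibitem{DKM} M. Derezi\'nski, R. Khanna and M. W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nystr\"om method. \emph{NeurIPS}, 2020.
\bibitem{DLLM} M. Derezi\'nski, F. Liang, Z. Liao and M. W. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. \emph{NeurIPS}, 2020.
\bibitem{DR} A. Deshpande and L. Rademacher. Efficient volume sampling for row/column subset selection. \emph{FOCS}, 2010.
\bibitem{DRVW} A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory Comput.} 2, 2006.
\bibitem{DKU} M. Dolbeault, D. Krieg and M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. \emph{Appl. Comput. Harmon. Anal.} 63, 2023.
\bibitem{GS} V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. \emph{SODA}, 2012.
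\bibitem{Han} P. C. Hansen. The truncated SVD as a method for regularization. \emph{BIT} 27, 1987.
\bibitem{HKNV} A. Hinrichs, D. Krieg, E. Novak and J. Vyb\'iral. Lower bounds for integration and recovery in $L_2$. \emph{J. Complexity} 72, 2022.
\bibitem{Koz} K. Kozhasov. On eigenvalues of symmetric matrices with PSD principal submatrices. \emph{J. Symbolic Comput.} 119, 2023.
\bibitem{LMW} H. Lin, V. Mirrokni and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
\bibitem{MDK} M. Mutn\'y, M. Derezi\'nski and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. \emph{AISTATS}, 2020.
\bibitem{Nat} B. K. Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.} 24, 1995.
\end{thebibliography}
\end{document}
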